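# Value-Directed Exploration When the Noisy TV Cannot Be Modeled

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for model-based control usually require a correct model of the whole state, including distractors that have no bearing on the task. We show that a correct model of an unknown *part* of the state is enough. We assume that this part is driven by Gaussian noise through a smooth invertible model that is linear in known features, that the reward is known, and that the model's values are Lipschitz. An adaptive adversary chooses the rest of the state but cannot see the current noise. Using Stein's identity, we construct a value-gradient bonus whose regret over $N$ episodes, measured against the best return the partial model can guarantee, is $\sqrt N$ times an information gain at fixed problem parameters. When the task occupies an unknown subspace and has $d$ features, this gives regret $\widetilde O(d\sqrt N)$ against the optimal policy at fixed horizon and task dimension. The rate does not depend on the dimension of the distractor and is minimax optimal even without one. If the distractor may depend on the current noise, exponentially many episodes can be necessary at horizon three. The guarantees are statistical and assume that the planning problems can be solved.

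## 1 Introduction

A robot in a living room can hope to model its own joints. It cannot hope to model the television, even though it sees the screen and may hold the remote. An exploration method should therefore tolerate a model that is wrong about part of the world, without being told which part.

The theory of optimistic model-based reinforcement learning (MBRL) does not provide this. Its standard assumption is that every coordinate of the dynamics lies in a reproducing kernel Hilbert space (RKHS) and receives independent noise of a known type (Curi et al., 2020; Kakade et al., 2020; Sukhija et al., 2025). Anonymous (2026) addresses the noisy TV problem (Burda et al., 2018) within this framework. Their algorithm, VDO-MBRL, weights model uncertainty by the value gradient, which reduces the cost of learning irrelevant dynamics. The TV must still obey the model, and this matters: we show that a TV which is merely switched off can give VDO-MBRL linear regret.

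We ask whether the value gradient can also limit where the model has to be *correct*. The obstacle is that there are exponentially many candidates for the correct part, and an adversary can make each look plausible until the learner relies on it. Our solution replaces the Taylor expansion behind the value-gradient bonus with Stein's identity. The resulting expression is exact, and it is linear in both the dynamics and the directions being modeled. One quadratic form can then track all candidates at once.

**Contributions.** First, we give a value iteration algorithm that competes with any valid, regular partial model representable in its features, while the rest of the state is adversarial (Theorem 5.1). Second, for tasks on an unknown subspace with finitely many features, we show that such an adversarial TV leaves the minimax dependence on the number of features and episodes unchanged, up to logarithms (Corollary 5.2 and Proposition 5.3). Third, we show that the TV's blindness to the current noise cannot be dropped. Without it, a task with an exact Gaussian latent model and known features can need exponentially many episodes (Theorem 5.4).

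## 2 Related Works

**Optimistic exploration in MBRL.** With fully realizable dynamics, Kakade et al. (2020) obtain regret $\widetilde O(\Gamma_N\sqrt N)$, where $\Gamma_N$ is the information gain. Anonymous (2026) replaces one factor $\sqrt{\Gamma_N}$ in the leading term by a value-weighted version, and Flynn et al. (2026) prove sharper Bayesian bounds for posterior sampling. We recover the $\Gamma_N\sqrt N$ dependence with only part of the dynamics realizable. We do not recover the value-weighted leading term.

**Noisy TV problem.** Guarantees for distractors typically take them to be exogenous Markov processes. They also use nearly deterministic latent dynamics (Efroni et al., 2021), a finite factored state (Efroni et al., 2022), or a simulator (Mhammedi et al., 2024). Those bounds can be logarithmic in the size of an encoder class, whereas ours scale with a feature dimension. Our distractor may be controllable, non-Markov and adversarial, and our task is continuous, nonlinear and stochastic. Frandsen & Ge (2020) recover a hidden subspace with linear dynamics from random actions and leave exploration open. Amortila et al. (2024) prove hardness for latent dynamics under general decoder classes. Our lower bound needs only a coordinate projection.

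**Learning with partial models.** The closest framework is robust online decision making (Kosoy, 2024; Appel & Kosoy, 2025). There a hypothesis constrains nature only partially, and regret is measured against its max-min value. We adopt that benchmark, which also appears in tabular work (Lim et al., 2013; Tian et al., 2021). Appel & Kosoy prove $\sqrt N$ regret for tabular robust MDPs and for bandits whose hypotheses are linear constraints on a finite outcome distribution. The latter bound depends on the number of constraints and on a condition number. Our hypotheses impose infinitely many linear constraints on a continuous outcome. Their view of hypotheses as bettors also informs our bonus.

**Stein's method and martingale penalties.** We use the classical solution of the Gaussian Stein equation (Barbour, 1990; Götze, 1991). Score matching and Stein discrepancies have been used in MBRL with complete models (Li et al., 2022; Chakraborty et al., 2023). Cancelling next-state randomness with a mean-zero penalty is the idea behind information relaxation (Brown et al., 2010). Here the penalty must be learned.

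## 3 Problem Setting

The learner plays $N$ episodes of length $T$, with states in $\mathbb R^D$ and actions in a measurable space $\mathcal A$. We write $z=(s,a)$. The reward $r(z)\in[0,R_{\max}]$ is known, and $H=R_{\max}T$. The environment may choose initial states and transition laws using the entire history. Let $\mathcal F_{n,t}$ be the history through the learner's choices at step $t$ of episode $n$.

A *partial model* of dimension $m$ is a measurable family of $C^1$ diffeomorphisms $G_z:\mathbb R^m\times\mathbb R^{D-m}\to\mathbb R^D$. It describes the next state as $G_z(\epsilon,y)$, where $\epsilon$ is Gaussian and nothing is claimed about $y$. The return it guarantees is given by $V_T=0$ and

$$V_t(s)=\sup_{a}\Big\{r(z)+\inf_y\mathbb E\,V_{t+1}\big(G_z(\xi,y)\big)\Big\},\qquad \xi\sim\mathcal N(0,I_m). \tag{1}$$

We measure performance by

$$R_N=\sum_{n=1}^N\Big[V_0(s_{n,0})-\sum_{t=0}^{T-1}r(z_{n,t})\Big]. \tag{2}$$

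Replacing realized returns by their conditional expectations changes this by $O(H\sqrt{N\log(1/\delta)})$ with probability $1-\delta$, by Azuma's inequality.

### 3.1 Assumptions

The model $G$ is unknown. Let $e(z,s')$ be the $\epsilon$-component of $G_z^{-1}(s')$. For a scale $\sigma>0$, let $c_j(z,s')\in\mathbb R^D$ be $\sigma^{-1}\partial_{\epsilon_j}G_z$ evaluated at $G_z^{-1}(s')$. Thus $e_j$ is a normalized prediction error, and $c_j$ is the direction in which that error moves the state.

**Assumption 3.1 (Valid partial model).** Transitions satisfy $s_{n,t+1}=G_{z_{n,t}}(\epsilon_{n,t},y_{n,t})$, where $\epsilon_{n,t}\sim\mathcal N(0,I_m)$ is independent of $(\mathcal F_{n,t},y_{n,t})$.

**Assumption 3.2 (Regularity).** The Jacobian of $G_z^{-1}$ has operator norm at most $1/\sigma$, and $\|c_j\|\le\kappa$ for some $\kappa\ge1$. Each function $V_{t+1}(G_z(\epsilon,y))/H$ is $L$-Lipschitz in $\epsilon$ and $L_y$-Lipschitz in $y$, with $L\ge1$. We set $M=2+\log L+2L_y$.

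**Assumption 3.3 (Features).** There are known measurable maps $\phi_0,\dots,\phi_D$ from transitions to a separable Hilbert space $\mathcal H$, and unknown $\theta_1,\dots,\theta_m\in\mathcal H$ of norm at most $B$, such that

$$e_j(z,s')=\langle\theta_j,\phi_0(z,s')\rangle,\qquad c_j(z,s')_i=\langle\theta_j,\phi_i(z,s')\rangle\quad(1\le i\le D).$$

The learner knows $\sigma$ and upper bounds on $m,\kappa,M,B$. We use the same symbols for these bounds, with $m\ge1$. Our main example is the following.

**Definition 3.4 (Noisy TV system).** For an unknown $U\in\mathbb R^{D\times m}$ with orthonormal columns,

$$U^\top s_{t+1}=F(U^\top s_t,a_t)+\sigma\epsilon_t,\qquad r(s,a)=r_0(U^\top s,a),$$

and the following conditions hold.

1. The noise $\epsilon_t\sim\mathcal N(0,I_m)$ is independent of the past and the display $(I-UU^\top)s_{t+1}$, taken jointly. The display is otherwise arbitrary.
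2. For every unit vector $v$, the function $z\mapsto v^\top F(U^\top s,a)$ has norm at most $B_0$ in the RKHS $\mathcal H_k$ of a known kernel $k$. Here $B_0\ge1$.
3. The maps $F$ and $r_0$ are $L_F$- and $L_r$-Lipschitz in their first argument.

In such a system, $V_0$ is the optimal value however the display behaves, so (2) is ordinary regret. The general assumptions also allow nonlinear mixing. For example, if the display adds an unknown glare $\Xi(y)$ to the task sensors, then $e$ is still linear in the unknown pair $(F,\Xi)$.

### 3.2 Background

VDO-MBRL fits every coordinate of the dynamics and plans under the fitted mean with Gaussian noise. Its bonus consists of a value-gradient term and second-order corrections. Its analysis relies on simulated and real trajectories becoming close, and this can fail when the display is unmodeled.

**Proposition 3.5 (A TV that is switched off).** There is a noisy TV system with $D=T=2$, two features, and a display that is always zero, with the following property. On its calibration event, and for any multipliers $\beta_n\ge1$, VDO-MBRL as defined by equations 11 and 15 of Anonymous (2026) has $R_N\ge N$.

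In this example, given in Appendix D, the planner keeps paying to reach displays that never appear.

## 4 Value-Directed Exploration with Stein Bonuses

Consider first a complete model $s'=f(z)+\sigma\epsilon$ and a smooth value $V$ with bounded derivatives. Stein's equation gives the exact identity

$$V(s')-\mathbb E\,V(f(z)+\sigma\xi)=\langle g(s'),s'-f(z)\rangle-\sigma^2\operatorname{div}g(s'), \tag{3}$$

where $g$ is an average of value gradients. The first term is a value gradient times a prediction error, as in VDO-MBRL. The divergence takes the place of the Taylor remainder. For a partial model, the same identity holds with $y$ fixed, and its right side is linear in $(e_j,c_j)$.

**Stein bonus.** For a $C^1$ map $\psi:\mathbb R^D\to\mathcal H$, define

$$b_\psi(z,s')=\langle\psi(s'),\phi_0(z,s')\rangle-\sigma\sum_{i=1}^D\langle\partial_i\psi(s'),\phi_i(z,s')\rangle. \tag{4}$$

The learner keeps a positive definite operator $\Lambda_n$, starting from $\Lambda_1=B^{-2}I$. Write $\|v\|_\Lambda^2=\langle v,\Lambda v\rangle$. In episode $n$, the admissible maps are

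$$\mathcal T_n=\Big\{\psi:\ \|\psi(s')\|_{\Lambda_n}^2+\sigma^2\textstyle\sum_i\|\partial_i\psi(s')\|_{\Lambda_n}^2\le1\ \text{ for all }s'\Big\}.$$

**Planning.** Fix $\delta\in(0,1)$ and set

$$\iota=\log(3m/\delta),\qquad \alpha=2\sqrt m\,MH,\qquad \eta=\big(8\kappa T\sqrt{N\iota}\big)^{-1}.$$

Starting from $\widehat V_{n,T}=0$, compute

$$\widehat V_{n,t}(s)=\min\Big\{H,\ \sup_{a,\ \psi\in\mathcal T_n}\Big[r(z)+\inf_{s'}\big(\widehat V_{n,t+1}(s')+\alpha b_\psi(z,s')\big)\Big]\Big\}. \tag{5}$$

At $s_{n,t}$, choose $(a_{n,t},\psi_{n,t})$ whose bracket is at least $\widehat V_{n,t}(s_{n,t})-H/(NT)$, and play $a_{n,t}$.

The planner assumes the worst next state but may insure itself with a bonus. By (3), a valid model supplies a bonus that cancels the modeled noise. If bonuses are paid out consistently, the update below shrinks the set of plausible parameters.

**Update.** Let $\Phi_n$ have the $T(D+1)$ columns $\phi_i(z_{n,t},s_{n,t+1})$. Let $\Psi_n$ have the matching columns $\psi_{n,t}(s_{n,t+1})$ for $i=0$ and $-\sigma\partial_i\psi_{n,t}(s_{n,t+1})$ for $i\ge1$. Put $X_n=\Phi_n\Psi_n^\top$, so that $\operatorname{tr}X_n$ is the sum of the episode's bonuses. Then set

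$$\Lambda_{n+1}=\Lambda_n+\eta\,(X_n\Lambda_n+\Lambda_nX_n^\top)+5T\eta^2\,\Phi_n\Phi_n^\top. \tag{6}$$

We call this algorithm *Stein Value Iteration* (SVI).

**Solving the objective.** SVI never searches over subspaces or encoders. For fixed $z$, the choice of $\psi$ in (5) is a concave maximization over a convex set. That problem is infinite-dimensional, and we make no claim about running time. We assume that the approximate maximizers are chosen measurably.

## 5 Theoretical Results

For $\lambda>0$, define the information gain of the observed features by

$$\Gamma_N(\lambda)=\tfrac12\log\det\Big(I+\lambda^{-1}\textstyle\sum_{n=1}^N\Phi_n\Phi_n^\top\Big).$$

**Theorem 5.1 (Regret with a partial model).** Under Assumptions 3.1–3.3, with probability at least $1-\delta$, SVI satisfies

$$R_N\le16\,\kappa MHT\sqrt{mN\iota}\ \inf_{\lambda>0}\big\{1+\Gamma_N(\lambda)+\lambda B^2\big\}.$$

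The proof is in Appendix B. Since SVI does not depend on $G$, the theorem applies to every partial model that meets the assumptions, including the one with the largest guaranteed return.

The unmodeled part need not be exactly irrelevant. Suppose the environment is Markov with optimal values $V_t^\star$, and that $\mathbb E\,V^\star_{t+1}(G_z(\xi,y))$ always varies by at most $\varepsilon$ over $y$. Induction in (1) gives $V_0\ge V_0^\star-T\varepsilon$. Regret against the optimal policy is then at most the bound above plus $NT\varepsilon$, and the learner need not know $\varepsilon$.

For noisy TV systems, let $K$ be the kernel matrix of the visited inputs and put $\gamma_N(\lambda)=\frac12\log\det(I+K/(\lambda\sigma^2))$. Let $\varrho$ be the largest observed value of $\|s\|$ or $\sqrt{k(z,z)}$.

**Corollary 5.2 (An adversarial TV).** In a noisy TV system, SVI with the features of Appendix C satisfies the following with probability at least $1-\delta$.

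(a) For every $\lambda\ge B_0^{-2}$,
$$R_N=\widetilde O\Big(HT\sqrt{mN}\,\big(D+\gamma_N(\lambda)+\lambda B_0^2\big)\Big).$$

(b) If $\mathcal H_k$ has finite dimension $d\ge1$, a modified choice of features gives
$$R_N=\widetilde O\big(HT\,m^{3/2}\,d\sqrt N\big).$$

The hidden factors are logarithmic in $N,T,m,1/\delta,B_0,L_F,\sigma L_r/H$ and $\varrho/\sigma$.

At $\lambda=1$, part (a) has the dependence on $N$ and information gain that Kakade et al. (2020) obtain with a complete model. If $\gamma_N(\lambda)=O((N/\lambda)^\nu)$ for some $\nu<1$, optimizing $\lambda$ gives the sublinear rate $N^{1/2+\nu/(1+\nu)}$. This is the trade-off of Whitehouse et al. (2023), obtained here without tuning. Part (b) cannot be improved in $d$ and $N$ beyond logarithms.

**Proposition 5.3 (Lower bound without a TV).** For $N\ge d^2$, there is a family of systems as in Definition 3.4, with $D=m=1$, $T=2$, $\sigma=B_0=R_{\max}=1$, $L_F,L_r\le1$ and $d$ features, such that every learner has $\mathbb E R_N\ge d\sqrt N/32$ on some member.

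Condition 1 of Definition 3.4 asks for more than a Markov latent state, which is the property that bisimulation objectives seek (Zhang et al., 2021). It also prevents the display from reflecting the current task noise. Our last result shows that this extra requirement is essential.

**Theorem 5.4 (A TV that sees the current noise).** For every $p\ge2$, there is a family of $2^p$ time-homogeneous MDPs with $T=3$ and $\sigma=R_{\max}=1$. They share an action set, an initial state, a reward and a kernel $k\le1$, and they have the following properties.

1. The parameters $D,m,\dim\mathcal H_k,B_0$ are $O(p^2)$, and $L_F,L_r$ are $O(p^4)$.
2. Each MDP satisfies Definition 3.4 with $U$ a coordinate projection, except that $\epsilon_t$ is only independent of the past, not of the new display.
3. Every coordinate of the mean dynamics lies in $\mathcal H_k$, and every coordinate of the noise is conditionally $\mathcal N(0,1)$ given the past.
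4. For $N\le2^{p-3}$, every learner has $\mathbb E R_N\ge N/10$ on some member, where regret is measured against the optimal value.

Corollary 5.2 gives regret $\widetilde O(\mathrm{poly}(p)\sqrt N)$ for these same tasks next to any display that is blind to the current noise. The exponential gap therefore comes entirely from that dependence.

## 6 Conclusion

Under Gaussian noise and linear features, efficient exploration needs a correct model only of the part of the state that determines value, and the learner need not know which part that is. The remainder can be adversarial as long as it cannot see the current noise. Our results are theoretical, and we have not tested an approximation of (5). Two natural next steps are a tractable parameterization of $\psi$ and a bound that also retains the value-weighted information gain of Anonymous (2026).

## A Technical Results

### A.1 Averaged value gradients

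**Lemma A.1 (Stein field).** Let $h(\epsilon,y)\in[0,1]$ be $L$-Lipschitz in $\epsilon$ and $L_y$-Lipschitz in $y$, with $L\ge1$. For every $\gamma>0$, there is a $C^1$ map $g:\mathbb R^D\to\mathbb R^m$ with $\|g\|\le1$ and Jacobian $\|\partial g\|_F\le1+\log L+2L_y$ such that, at every point,

$$\big|\langle\epsilon,g\rangle-\operatorname{div}_\epsilon g-h(\epsilon,y)+\mathbb E\,h(\xi,y)\big|\le\gamma.$$

*Proof.* Convolution with a narrow Gaussian changes $h$ by at most $\gamma/2$ and preserves its range and Lipschitz constants. It therefore suffices to prove the identity with $\gamma=0$ for smooth $h$ with bounded derivatives. Put $v=\sqrt{1-u^2}$ and

$$g(\epsilon,y)=\int_0^1\mathbb E\,\nabla_\epsilon h(u\epsilon+v\xi,y)\,du.$$

Below, $h$ and its derivatives are evaluated at $(u\epsilon+v\xi,y)$. Gaussian integration by parts gives

$$\frac{d}{du}\mathbb E\,h=\langle\epsilon,\mathbb E\nabla_\epsilon h\rangle-u\,\mathbb E\Delta_\epsilon h.$$

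Integrating over $u\in[0,1]$ proves the identity.

Integration by parts also gives

$$\mathbb E\nabla_\epsilon h=\frac{\mathbb E[\xi(h-\frac12)]}{v},\qquad \mathbb E\,\partial_y\nabla_\epsilon h=\frac{\mathbb E[\xi\nabla_yh^\top]}{v},$$

$$\mathbb E\nabla_\epsilon^2h=\frac{\mathbb E[\xi\nabla_\epsilon h^\top]}{v}=\frac{\mathbb E[(\xi\xi^\top-I)(h-\frac12)]}{v^2}.$$

We apply Bessel's inequality for the orthonormal family $(\xi_i)$. For the last expression we use $\operatorname{Var}(\xi^\top A\xi)=2\|A\|_F^2$ for symmetric $A$. The three Frobenius norms are then at most $1/(2v)$, $L_y/v$ and $\min\{L/v,1/v^2\}$, respectively. Since $\int_0^1du/v=\pi/2$, we get $\|g\|\le\pi/4$ and $\|\partial_yg\|_F\le2L_y$. Finally,

$$\|\partial_\epsilon g\|_F\le\int_0^1u\min\{L/v,1/v^2\}\,du=\int_0^1\min\{L,1/v\}\,dv=1+\log L.\qquad\square$$

### A.2 Determinant and concentration bounds

**Lemma A.2.** Let $P,Q$ be real matrices of the same size with $\|Q\|_F\le1$, and let $W=PQ^\top+QP^\top+5PP^\top$. Then $I+W\succeq\frac45I$ and $\det(I+W)\ge1+2\operatorname{tr}(PQ^\top)$.

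*Proof.* Put $x=\|P\|_F$. Let $w_+$ and $w_-$ be the sums of the absolute values of the positive and negative eigenvalues of $W$. Completing the square gives $W\succeq-QQ^\top/5$, which proves the first claim and $w_-\le1/5$. Also $W\succeq PQ^\top+QP^\top$, a matrix of nuclear norm at most $2x$. Hence $w_-\le2x$ and $w_+\le2x+5x^2$. It follows that $w_+w_-\le2x\cdot2x+5x^2/5=5x^2$. Therefore

$$\det(I+W)\ge(1+w_+)(1-w_-)\ge1+\operatorname{tr}W-5x^2=1+2\operatorname{tr}(PQ^\top).\qquad\square$$

**Lemma A.3.** If $\mathbb E\zeta=0$ and $\mathbb E\,e^{\zeta^2/c^2}\le2$ with $c>0$, then $\mathbb E\,e^{u\zeta}\le e^{c^2u^2}$ for all real $u$.

*Proof.* For $|u|c\le1$, use $e^x\le x+e^{x^2}$ and Jensen's inequality to get the bound $2^{c^2u^2}$. Otherwise, use $u\zeta\le(c^2u^2+\zeta^2/c^2)/2$ to get the bound $\sqrt2\,e^{c^2u^2/2}$. Both are at most $e^{c^2u^2}$. $\square$

## B Regret Analysis

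Replacing $(\phi_i,\theta_j,\psi,\Lambda_n,\lambda)$ by $(B\phi_i,\theta_j/B,\psi/B,B^2\Lambda_n,B^2\lambda)$ leaves the algorithm and the claimed bound unchanged. We therefore take $B=1$.

Along any run, let $\mathcal H_0$ be the finite-dimensional span of the columns of all $\Phi_n$ and $\Psi_n$. By induction, $\Lambda_n$ preserves $\mathcal H_0$ and is the identity on its orthogonal complement. Determinants are taken on $\mathcal H_0$. The definition of $\mathcal T_n$ gives

$$\|\Lambda_n^{1/2}\Psi_n\|_F^2\le T. \tag{7}$$

### B.1 Volume of the confidence ellipsoid

**Lemma B.1 (Volume).** Along every run, each $\Lambda_n$ is positive definite, and

$$\det\Lambda_{n+1}\ge(1+2\eta\operatorname{tr}X_n)\det\Lambda_n, \tag{8}$$

$$\log\det\Lambda_{N+1}\le2\Gamma_N(\lambda)+\lambda\qquad(0<\lambda\le N). \tag{9}$$

*Proof.* Take $P=\eta\sqrt T\Lambda_n^{-1/2}\Phi_n$ and $Q=\Lambda_n^{1/2}\Psi_n/\sqrt T$ in Lemma A.2. Then $\Lambda_{n+1}=\Lambda_n^{1/2}(I+W)\Lambda_n^{1/2}$ and $\operatorname{tr}(PQ^\top)=\eta\operatorname{tr}X_n$. This proves positivity and (8).

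For (9), we factor $\Lambda_n$. On the space $\mathcal H_0\oplus(\mathbb R^{T(D+1)})^N$, let $J$ be the coordinate map onto $\mathcal H_0$ and let $E_n$ be the coordinate map onto the $n$th remaining block. Define $A_1=J$ and

$$A_{n+1}=A_n+\eta\Phi_n(Y_n+S_n),\qquad Y_n=\Psi_n^\top A_n,\qquad S_n=(5TI-\Psi_n^\top\Lambda_n\Psi_n)^{1/2}E_n.$$

The square root exists by (7). Since $A_nE_n^\top=0$, expanding the product and comparing with (6) shows by induction that $A_nA_n^\top=\Lambda_n$.

Stack the $Y_n$ and $S_n$ vertically into $Y$ and $S$, and put $\Phi=[\Phi_1,\dots,\Phi_N]$. Then $\|Y\|_F^2\le NT$ by (7), and $S^\top S\preceq5T(I-J^\top J)$. Moreover,

$$A_{N+1}=ZC,\qquad Z=[\,I,\ \Phi/\sqrt\lambda\,],\qquad C=\begin{bmatrix}J\\ \eta\sqrt\lambda\,(Y+S)\end{bmatrix}.$$

Because $10T\eta^2\lambda\le1$,

$$C^\top C\preceq J^\top J+2\eta^2\lambda\,(S^\top S+Y^\top Y)\preceq I+2\eta^2\lambda\,Y^\top Y.$$

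The matrix $O=(ZZ^\top)^{-1/2}Z$ has orthonormal rows. By interlacing, $\det(OCC^\top O^\top)$ is at most the product of the largest $\dim\mathcal H_0$ eigenvalues of $C^\top C$. That product is at most $\exp(2\eta^2\lambda NT)\le e^\lambda$. Multiplying by $\det(ZZ^\top)=e^{2\Gamma_N(\lambda)}$ proves (9). $\square$

### B.2 Calibration and optimism

**Lemma B.2 (Calibration).** With probability at least $1-\delta$, we have $\|\theta_j\|_{\Lambda_n}\le2$ for all $j$ and all $n\le N$.

*Proof.* Fix $j$ and put $w_n=\|\theta_j\|_{\Lambda_n}^2$, so that $w_1\le1$. Define the scalar function $q_{n,t}(s')=\langle\psi_{n,t}(s'),\Lambda_n\theta_j\rangle$. It is chosen before the transition, and it satisfies $q_{n,t}^2+\sigma^2\|\nabla q_{n,t}\|^2\le w_n$. Let

$$\zeta_{n,t}=e_j\,q_{n,t}-\sigma\langle c_j,\nabla q_{n,t}\rangle,$$

evaluated at the observed transition. Assumption 3.3, the bound $\|c_j\|\le\kappa$ and (6) give

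$$w_{n+1}\le w_n+2\eta\sum_t\zeta_{n,t}+5T\eta^2\sum_t(\epsilon_{n,t,j}^2+\kappa^2). \tag{10}$$

Condition on $\mathcal F_{n,t}$ and $y_{n,t}$, and write $\tilde q(\epsilon)=q_{n,t}(G_{z_{n,t}}(\epsilon,y_{n,t}))$. By the chain rule, $\zeta_{n,t}=\epsilon_j\tilde q-\partial_{\epsilon_j}\tilde q$ at $\epsilon=\epsilon_{n,t}$. Both $\tilde q$ and $\partial_{\epsilon_j}\tilde q$ are bounded. By Assumption 3.1, $\epsilon_{n,t}$ is still standard Gaussian under this conditioning, so integration by parts shows that $\zeta_{n,t}$ has conditional mean zero.

Put $\zeta'_{n,t}=\zeta_{n,t}\mathbf 1\{w_n\le4\}$. Cauchy–Schwarz gives $(\zeta'_{n,t})^2\le4(\epsilon_{n,t,j}^2+\kappa^2)$. Hence the conditional mean of $\exp((\zeta'_{n,t})^2/(16\kappa^2))$ is at most $\sqrt2\,e^{1/4}<2$. By Lemma A.3 and Ville's inequality, all partial sums of the $\zeta'_{n,t}$ are at most $8\kappa\sqrt{NT\iota}$, except with probability $e^{-\iota}$.

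The variables $\epsilon_{n,t,j}$ are independent standard Gaussians. Markov's inequality for $\exp(\sum\epsilon_{n,t,j}^2/4)$ gives $\sum\epsilon_{n,t,j}^2\le2NT\log2+4\iota$, except with probability $e^{-\iota}$. In that case $\sum(\epsilon_{n,t,j}^2+\kappa^2)\le7\kappa^2NT\iota$.

On these two events, if $w_1,\dots,w_n\le4$, then summing (10) gives $w_{n+1}\le1+2+35/64<4$. Induction and a union bound over $j$ complete the proof. $\square$

**Lemma B.3 (Optimism).** If $\|\theta_j\|_{\Lambda_n}\le2$ for all $j$, then $\widehat V_{n,t}\ge V_t$ for all $t$.

*Proof.* We use backward induction on $t$. Fix $z$ and $\gamma>0$. Apply Lemma A.1 to $h=V_{t+1}\circ G_z/H$, and put

$$\tilde g=g\circ G_z^{-1},\qquad \psi=-\frac H\alpha\sum_j\tilde g_j\,\theta_j.$$

Assumption 3.2 gives $\|\tilde g\|^2+\sigma^2\|\partial\tilde g\|_F^2\le1+(M-1)^2\le M^2$. Also, $\|\sum_jv_j\theta_j\|_{\Lambda_n}\le2\sqrt m\|v\|$ for every vector $v$. The choice of $\alpha$ therefore ensures that $\psi\in\mathcal T_n$.

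Write any $s'$ as $G_z(\epsilon,y)$. By Assumption 3.3 and the chain rule,

$$\alpha b_\psi(z,s')=-H\sum_j\big(e_j\tilde g_j-\sigma\langle c_j,\nabla\tilde g_j\rangle\big)=-H\big(\langle\epsilon,g\rangle-\operatorname{div}_\epsilon g\big).$$

The induction hypothesis and Lemma A.1 now give

$$\widehat V_{n,t+1}(s')+\alpha b_\psi(z,s')\ge\mathbb E\,V_{t+1}(G_z(\xi,y))-H\gamma.$$

Take the infimum over $s'$, let $\gamma\to0$, and take the supremum over actions. The cap in (5) preserves the inequality because $V_t\le H$. $\square$

### B.3 Regret bound

*Proof of Theorem 5.1.* Since $\psi=0$ is admissible, $0\le\widehat V_{n,t}\le H$. The infimum in (5) includes the observed next state, so

$$\widehat V_{n,t}(s_{n,t})\le r(z_{n,t})+\widehat V_{n,t+1}(s_{n,t+1})+\alpha b_{\psi_{n,t}}(z_{n,t},s_{n,t+1})+\frac H{NT}.$$

Summing over $t$ gives

$$\Delta_n:=\widehat V_{n,0}(s_{n,0})-\sum_tr(z_{n,t})-\frac HN\le\alpha\operatorname{tr}X_n.$$

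Put $x_n=2\eta\Delta_n/\alpha$. Since $|\Delta_n|\le2H$ and $\alpha\ge4H$, we have $|x_n|\le\eta\le1/8$. By (8), $\log\det\Lambda_n$ increases in episode $n$ by at least $\log(1+x_n)\ge x_n-\eta^2$. For $\lambda\le N$, inequality (9) then yields

$$\sum_nx_n\le2\Gamma_N(\lambda)+\lambda+\tfrac1{64}.$$

On the event of Lemma B.2, Lemma B.3 gives $R_N\le H+\frac{\alpha}{2\eta}\sum_nx_n$. Substituting $\alpha/(2\eta)=8\kappa MHT\sqrt{mN\iota}$ proves the bound for $\lambda\le N$. For $\lambda>N$, it follows from $R_N\le HN$. $\square$

## C Noisy TV Systems

### C.1 Upper bounds

*Proof of Corollary 5.2(a).* Complete $U$ to an orthogonal matrix $[U,U_\perp]$ and set

$$G_z(\epsilon,y)=U\big(F(U^\top s,a)+\sigma\epsilon\big)+\sigma U_\perp y.$$

Assumption 3.1 holds. Moreover $c_j=u_j$, the $j$th column of $U$, so $\kappa=1$.

By induction, $V_t$ depends only on $U^\top s$, so $L_y=0$. Smoothing a $[0,H]$-valued function with $\mathcal N(0,\sigma^2I)$ makes it $H/(2\sigma)$-Lipschitz, as in the proof of Lemma A.1. Thus $V_t$ is $(L_r+HL_F/(2\sigma))$-Lipschitz, and we may take $L=\max\{1,\sigma L_r/H+L_F/2\}$.

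Let $\mathcal H=\mathbb R^D\oplus\mathcal H_k$, and let $\mathbf e_i$ be the standard basis of $\mathbb R^D$. Take

$$\phi_0=\sigma^{-1}\big(s',-k(z,\cdot)\big),\qquad \phi_i=(\mathbf e_i,0),\qquad \theta_j=\big(u_j,\ z\mapsto F_j(U^\top s,a)\big).$$

Assumption 3.3 holds with $B=\sqrt2B_0$. Fischer's inequality for the two diagonal blocks gives

$$\Gamma_N(\lambda)\le\gamma_N(\lambda)+\frac D2\log\Big(1+\frac{NT}\lambda\big(1+\varrho^2/\sigma^2\big)\Big). \tag{11}$$

Theorem 5.1 now applies. $\square$

*Proof of Corollary 5.2(b).* For a function $f(s,a)$, let $\mathcal I(f)$ be the linear space of vectors $v$ such that $f(s+cv,a)=f(s,a)$ for all $s$, $a$ and $c\in\mathbb R$. Consider the functions in $\mathcal H_k$ for which $\mathcal I(f)$ has codimension at most $m$. Choose among them a basis $f_1,\dots,f_{d'}$ of their span, so that $d'\le d$. Define

$$\mathcal E=\Big(\mathcal I(r)\cap\bigcap_i\mathcal I(f_i)\Big)^\perp.$$

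This space is determined by $k$, $r$ and $m$, and $\dim\mathcal E\le m(d+1)$.

The reward and each function $F_j(U^\top s,a)$ are invariant along both $\mathcal E^\perp$ and $\operatorname{range}(U)^\perp$. They therefore depend only on the projection of $s$ onto $\mathcal E\cap\operatorname{range}(U)$. Let $UQ$ be an orthonormal basis of this intersection. Definition 3.4 holds for $UQ$, with dynamics $Q^\top F(Qx,a)$, noise $Q^\top\epsilon_t$ and the same constants. Indeed, the discarded noise $(I-QQ^\top)\epsilon_t$ is independent of $Q^\top\epsilon_t$ and can be counted as part of the display. The optimal value is unchanged.

The new basis vectors lie in $\mathcal E$, so we may project $s'$ and $\mathbf e_i$ onto $\mathcal E$ in the features of part (a). This replaces $D$ by $\dim\mathcal E$ in (11). Take $\lambda=B_0^{-2}$ and use $\gamma_N(\lambda)\le\frac d2\log(1+NT\varrho^2/(\lambda\sigma^2))$. $\square$

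### C.2 Lower bound

*Proof of Proposition 5.3.* We use the standard hypercube argument. Let $s_0=0$, $\mathcal A=\{\pm d^{-1/2}\}^d$, $r=(1+\sin s)/2$ and $F(s,a)=\langle w,a\rangle$. Here $w=\frac14\sqrt{d/N}\,\tau$ with $\tau\in\{\pm1\}^d$, so $\|w\|\le1/4$.

A first action $a$ has expected return $1+\frac12e^{-1/2}\sin\langle w,a\rangle$, whose slope in $\langle w,a\rangle$ is at least $1/4$. Each sign of $a$ that disagrees with $\tau$ therefore costs at least $1/(8\sqrt N)$.

Flipping one sign of $\tau$ shifts each of the $2N$ observation means by $1/(2\sqrt N)$. The two laws of the history then have KL divergence at most $1/4$, and hence total variation distance at most $8^{-1/2}$. For uniform $\tau$, each sign in each episode is wrong with probability at least $0.3$. Summing over signs and episodes gives the claim. $\square$

## D A TV That Is Switched Off

*Proof of Proposition 3.5.* Let $s=(x,y)$, $s_0=0$, $a\in\{0,1\}$, $r=1-a$, $\sigma=1$ and $T=2$. The dynamics are $x'=a+\epsilon$ and $y'=0$. The kernel has features $(a,\ \mathbf 1\{x>0\}\sin y)$. The optimal return is $2$.

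The second feature vanishes on all data. After $n_1$ uses of action $1$, the posterior mean is $(\hat\theta a,0)$, and each coordinate has posterior variance $a/(1+n_1)+\mathbf 1\{x>0\}\sin^2y$. Let $\beta\ge1$ be the current multiplier, and put

$$\omega=\frac{2\beta^2}{1+n_1},\qquad \chi=2\beta^2\,\mathbf 1\{x>0\}\sin^2y.$$

Calibration gives $|\hat\theta-1|\le\sqrt{\omega/2}$.

For these parameters, equation 15 of Anonymous (2026) gives the bonus $\frac32q+24\min\{a\omega+\chi,1\}$. The term $q$ is nonnegative. It vanishes at the last step and wherever the posterior variance is zero. The best augmented reward at the last step is therefore

$$W(x,y)=\max\big\{1+24\min\{\chi,1\},\ 24\min\{\chi+\omega,1\}\big\},$$

which is nondecreasing in $x$. The planner simulates independent standard Gaussian noises $\xi,\xi'$ in the two coordinates. So the best score with $a_0=1$ exceeds the best score with $a_0=0$ by at least

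$$24\min\{\omega,1\}-1+\mathbb E\big[W(\hat\theta+\xi,\xi')-W(\xi,\xi')\big].$$

This quantity is positive in each of three cases.

- If $\omega>2$, then $W\in[24,25]$, so it is at least $22$.
- If $1/24<\omega\le2$, then $\hat\theta\ge0$, so the expectation is nonnegative.
- If $\omega\le1/24$, then $\hat\theta\ge1/2$ and $W=1+24\min\{\chi,1\}$. The expectation is at least $24\,\mathbb P(0<\xi<\frac12)\,\mathbb E\sin^2\xi'>1.9$.

Every maximizing policy thus plays $a_0=1$, and it loses at least one unit of reward in every episode. $\square$

## E Can the TV Be Allowed to See the Current Noise?

**Proof idea.** We hide a key $h\in\{\pm1\}^p$, which selects the coordinates that belong to the task. The reward is higher only if the action equals $h$. After any other action, the display shows correlated copies of the task noise that make all remaining keys predict the same outcome. The masking follows the idea of randomized encodings (Ishai & Kushilevitz, 2000).

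### E.1 A masked computation

Arithmetic on bits is in $\mathbb F_2$. Call the points $w=(i,j)\in[p]^2$ *wires*, and join neighboring wires as in the square grid. There are $3p^2$ *slots*, each with an index set $K_\ell\subseteq[p]$ of size at most three:

- $\mathsf a_i$ and $\mathsf b_i$ for each $i\in[p]$, with index set $\{i\}$;
- $\mathsf c_w$ for each wire $w=(i,j)$, with index set $\{i,j\}$;
- $\mathsf e_{ww'}$ for each grid edge, with the indices of both wires.

The slots *attached* to $w=(i,j)$ are $\mathsf a_i$, $\mathsf b_j$, $\mathsf c_w$ and its incident edges. We use a slot's name also for its bit.

Given $q,h\in\{\pm1\}^p$, an index $i$ is *matched* if $q_i=h_i$. A wire is matched if both of its indices are. Define

$$g_w=\begin{cases}\mathsf a_i\mathsf b_j+\sum_{w'\sim w}\mathsf e_{ww'},&w=(i,j)\text{ matched},\\ \mathsf c_w,&\text{otherwise.}\end{cases} \tag{12}$$

The *read* slots are $\mathsf a_i,\mathsf b_i$ for matched $i$, the $\mathsf c_w$ for unmatched $w$, and the edges that touch a matched wire. Formula (12) uses only read slots. Whether slot $\ell$ is read depends only on $q$ and $h|_{K_\ell}$.

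Define a law $\mu$ on the slot bits as follows. The $\mathsf a$ and $\mathsf b$ bits are uniform subject to $\sum_i\mathsf a_i=\sum_j\mathsf b_j$, and we call this common sum $Z$. The edge bits are independent and uniform. Finally, $\mathsf c_w=\mathsf a_i\mathsf b_j+\sum_{w'\sim w}\mathsf e_{ww'}$.

**Lemma E.1.** Under $\mu$, each bit is uniform, $g_w=\mathsf c_w$ for all $q$ and $h$, and $\sum_wg_w$ is uniform. If $q\ne h$, the read bits are independent and uniform. If instead $q=h$ and all bits are independent and uniform, then $\mathbb E(-1)^{\sum_wg_w}=1/2$.

*Proof.* The first two claims follow from the definition of $\mu$. Each edge bit appears twice in the sum over wires, so $\sum_w\mathsf c_w=Z^2=Z$, which is uniform. The same cancellation for $q=h$ gives $\sum_wg_w=(\sum_i\mathsf a_i)(\sum_j\mathsf b_j)$. For independent uniform bits, this is zero with probability $3/4$.

Now let $q\ne h$. Since some index is unmatched, the read $\mathsf a,\mathsf b,\mathsf e$ bits and $Z$ are jointly uniform. The unmatched wires form a union of full rows and full columns, with at least one of each. They therefore induce a connected subgraph, whose edges are exactly the unread edges. Over $\mathbb F_2$, the incidence map of a connected graph has as its image all vectors with sum zero.

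Condition on all $\mathsf a,\mathsf b$ bits and on the read edges. The vector $(\mathsf c_w)_{w\text{ unmatched}}$ is then uniform among vectors with sum $Z+\sum_{w\text{ matched}}\mathsf c_w$. The second term is a function of the read $\mathsf a,\mathsf b,\mathsf e$ bits, and $Z$ is uniform and independent of them. Averaging over $Z$ shows that the vector is uniform and independent of those bits. $\square$

### E.2 The hard family

*Proof of Theorem 5.4.* **States and reward.** Put $A=10p$ and $\tau=1/(40p^2)$, and let $\mathcal A=\{\pm1\}^p$. The state is $s=(o,x,u)$, with $o\in\mathbb R^p$ and $u\in\mathbb R^{p^2}$. The vector $x$ has one coordinate $x_{\ell,c}$ for each slot $\ell$ and each $c\in\{\pm1\}^{K_\ell}$. Thus $D\le26p^2$. Episodes start at $s_0=0$. The reward is

$$r(s)=\tfrac12\Big(1+\prod_w\operatorname{clip}(u_w)\Big),$$

where $\operatorname{clip}$ truncates to $[-1,1]$. In environment $h$, the task coordinates are $o$, $u$ and $x^h_\ell:=x_{\ell,\,h|_{K_\ell}}$. Hence $m\le5p^2$.

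**Mean dynamics.** Evaluate (12) with $q=\operatorname{sign}(o)$ and with the bits $\mathbf 1\{x_\ell^h<0\}$. Put

$$f_w^h(s)=\chi_w^h(s)\,(-1)^{g_w},\qquad \chi_w^h(s)=\prod_v\min\{1,|v|/\tau\},$$

where $v$ ranges over $o_i$, $o_j$ and the $x_\ell^h$ attached to $w=(i,j)$. This function depends on at most nine coordinates and vanishes whenever one of them changes sign. It is therefore $3/\tau$-Lipschitz.

The function $f_w^h$ depends on $h$ only through the indices within distance one of $i$ or $j$. Each wire thus has at most $64$ versions. These versions and the coordinates of $a$ give $d\le65p^2$ features, which we divide by $\sqrt d$ so that $k\le1$.

**Transitions.** With independent standard Gaussian noises, set $o'=Aa+\xi_o$ and $u'_w=Af_w^h(s)+\xi_w$. Let $q'=\operatorname{sign}(o')$. If $q'=h$, draw $x'\sim\mathcal N(0,I)$. Otherwise, draw slot bits $\beta\sim\mu$, independent uniform bits $\beta'_\ell$, and independent half-normal magnitudes $\rho_\ell$, and set

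$$x'_{\ell,c}=\begin{cases}\rho_\ell(-1)^{\beta_\ell},&\ell\text{ is read under }(q',c),\\ \rho_\ell(-1)^{\beta'_\ell},&\text{otherwise.}\end{cases} \tag{13}$$

By Lemma E.1, the vector $(x'^h_\ell)_\ell$ is $\mathcal N(0,I)$ given the past, $o'$ and $u'$. Every single coordinate of $x'$ is conditionally $\mathcal N(0,1)$. The task coordinates therefore follow Definition 3.4, apart from independence from the display. The constants satisfy $B_0\le A\sqrt d$, $L_F\le3pA/\tau$ and $L_r\le p/2$. This proves properties 1–3.

**Wrong keys reveal nothing more.** Define a null environment that always uses (13). It replaces $f_w^h$ by $\chi_w(-1)^{\beta(\mathsf c_w)}$, computed from the current $o$ and from the bits and magnitudes that generated the current $x$. At $s_0$ it uses zero.

All copies of a slot share one magnitude, so $\chi_w^h=\chi_w$ for every $h$. By Lemma E.1, $g_w=\beta(\mathsf c_w)$. Environment $h$ can therefore be coupled to the null environment until the first time that $q'=h$. A run produces $3N$ keys $q'$, so under the null environment the probabilities of producing each $h$ sum to at most $3N$. For $N\le2^{p-3}$, some $h$ is produced with probability at most $3/8$. By the coupling, the same holds in environment $h$.

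**Returns.** We have $r(s_0)=1/2$. Since $f_w^h(s_0)=0$, also $\mathbb E\,r(s_1)=1/2$. Let $\bar c(v)=\mathbb E\operatorname{clip}(v+\xi)$, which is odd and nondecreasing. Then

$$\mathbb E[r(s_2)\mid s_1]=\tfrac12+\tfrac12(-1)^{\sum_wg_w}\prod_w\bar c\big(A\chi_w^h(s_1)\big).$$

Given $o_1$, the sign is independent of the magnitudes. By Lemma E.1, it has mean $1/2$ if $\operatorname{sign}(o_1)=h$ and mean zero otherwise. An episode's expected return is thus at most $\frac32+\frac14\mathbb P(\operatorname{sign}(o_1)=h)$. In the environment chosen above, this is at most $\frac32+\frac3{32}$.

Now consider the first action $a_0=h$. Chebyshev's inequality and symmetry give $\mathbb P(\xi<1-A)\le1/(162p^2)$, and each magnitude is below $\tau$ with probability at most $\tau$. Hence, with probability at least $0.9$, we have $\operatorname{sign}(o_1)=h$ and $\chi_w^h(s_1)=1$ for all $w$. Moreover,

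$$\bar c(A)^{p^2}\ge\big(1-1/(81p^2)\big)^{p^2}\ge80/81.$$

The optimal return is therefore at least $\frac32+\frac14\cdot0.9\cdot\frac{80}{81}\ge\frac32+\frac15$. Since $\frac15-\frac3{32}>\frac1{10}$, property 4 follows. $\square$
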